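# A stationary spin-glass phase in weakly reciprocal Ising networks with partially parallel updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising spins on directed random graphs with prescribed in-degrees and unbiased $\pm J$ bonds. A fraction $\varepsilon$ of the links is reciprocated, and each spin is updated with probability $\alpha$ per time step. Random asymmetry is generally expected to destroy spin-glass order at positive temperature. We prove that it need not. For every sufficiently small $\varepsilon>0$, every $0<\alpha<1$ and every sufficiently low temperature, the stationary process has zero magnetization and keeps an overlap $1-O(\varepsilon^2)$ with its initial state for a time exponential in the system size $N$. We require the degrees to lie within a bounded factor of their mean, and the mean to exceed a constant that depends on the parameters, including the temperature, but not on $N$. The same holds for the asymmetric Sherrington–Kirkpatrick model. On the sparse graphs a random initial state does not freeze at any finite time, so the limits $N\to\infty$ and $t\to\infty$ do not commute. For fully parallel updates, $\alpha=1$, we prove only that exponentially many exponentially long-lived states exist.

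## 1. Introduction

Spin systems with asymmetric random interactions serve as models of neural networks, gene regulation and non-reciprocal matter [1, 2, 3]. They lack detailed balance, so their stationary states are not known explicitly. A basic question since the 1980s has been whether these states can have spin-glass order.

The prevailing answer is no. Dynamical mean-field theory for soft and spherical spins predicts that random asymmetry removes the spin-glass phase at positive temperature [1, 4]; see [3] for a recent review. For Ising spins, Crisanti and Sompolinsky [5] found numerically that correlations decay completely at positive temperature, although at zero temperature a partially asymmetric system reaches a fixed point after an exponentially long time. Such fixed points were counted in [6]. Glassy effects have been reported close to the symmetric case [7, 8]. Recent rigorous work treats the mean-field equations of non-reciprocally coupled spherical models [9].

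For finitely connected graphs, Hatchett et al. [10] and Mimura and Coolen [11] derived generating functional equations for parallel dynamics, the latter for arbitrary degree distributions. Their ensembles have a reciprocity parameter $\varepsilon$. At $\varepsilon=0$ the equations have no spin-glass solution, and at $\varepsilon=1$ there is an equilibrium. The stationary state for $0<\varepsilon<1$ was left undetermined. These equations also take $N\to\infty$ before $t\to\infty$, whereas the stationary state is defined by the opposite order.

In this paper we show that arbitrarily weak reciprocity produces a stationary spin glass, at low temperature and large connectivity, when the updates are not fully synchronous. To our knowledge this is the first proof of stationary spin-glass order in a model with independent, unbiased, partially asymmetric pair interactions.

We first construct traps, which are states whose local fields are aligned with the spins and bounded away from zero. For symmetric bonds such states were constructed in [12, 13], and Sellke [14] used them to prove slow mixing. We adapt these ideas. Traps alone say nothing about the stationary state, because without detailed balance they could be much harder to enter than to leave. Our main new step is a control argument. Asymmetry allows a small group of spins to oscillate indefinitely, and this oscillator can drive the other spins to any prescribed configuration without any spin flipping against its field. The exponential cost of entering a trap is therefore bounded as the temperature decreases, while the cost of leaving it diverges.

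## 2. Model definitions

### 2.1. Graphs and dynamics

Fix $\Lambda\ge1$. The sites $i=1,\dots,N$ have in-degrees $k_i$ with mean $c$, where $c$ stays bounded as $N\to\infty$. The degree sequence is arbitrary subject to
$$w_i:=k_i/c\in[1/\Lambda,\Lambda].$$
We use a configuration-model version of the ensemble of [11]. Site $i$ has $k_i$ slots, each independently declared reciprocal with probability $\varepsilon$. The reciprocal slots are matched uniformly, discarding one if their number is odd. Each matched pair gives a link in both directions, with a common sign. Every non-reciprocal slot receives a one-way link from a uniformly chosen site. Signs are independent and unbiased, and loops are deleted. Let $J_{ij}$ be $c^{-1/2}$ times the sum of the signs of the links from $j$ to $i$. This is the *sparse model*.

The *Gaussian model* has $J_{ii}=M_{ii}=0$ and, for $i\ne j$,
$$J_{ij}=\sqrt{w_i}\,M_{ij},\qquad M_{ij}=\sqrt{\varepsilon w_j}\,G_{ij}+\sqrt{1-\varepsilon}\,A_{ij}.$$
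Here $G_{ij}=G_{ji}$ and $A_{ij}$ are otherwise independent centred Gaussians of variance $1/N$. For $w_i\equiv1$ this is the asymmetric Sherrington–Kirkpatrick model, in which $J_{ij}$ and $J_{ji}$ have correlation $\varepsilon$.

For $x\in\{-1,1\}^N$, the local field is $h_i(x)=(Jx)_i$ and the *margin* is $m_i(x)=x_ih_i(x)$. A spin is *unstable* if its margin is negative, and $u(x)$ is the fraction of unstable spins. We write $d(x,y)$ for the fraction of sites where $x$ and $y$ differ, $B(z,s)=\{x:d(x,z)\le s\}$, and $x^S$ for $x$ with the spins in $S$ flipped.

At each step, each spin independently undergoes a heat-bath update with probability $\alpha\in(0,1]$. Thus in state $x$ the spins flip independently, with probabilities
$$\frac{\alpha}{1+e^{2\beta m_i(x)}}.$$
The case $\alpha=1$ is the dynamics of [11]. We denote the process by $\sigma(t)$, its transition matrix by $P$, and its unique stationary law by $\pi$.

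The *cost* of a move is
$$\mathrm{cost}(x,y)=\sum_{i:\,x_i\ne y_i}\max\{m_i(x),0\}.$$
A move of zero cost is *free*. With $b=\min\{\alpha/2,1-\alpha\}$ we have
$$P(x,y)\ge b^N e^{-2\beta\,\mathrm{cost}(x,y)}.\tag{1}$$

### 2.2. Results

"With high probability" (whp) means with probability tending to one as $N\to\infty$. The constants $\varepsilon_0\in(0,1/2)$ and $C_0$ below depend only on $\Lambda$. So do the constants $C$, whose values may change from line to line.

**Theorem 1 (stationary spin glass).** *Let $0<\varepsilon<\varepsilon_0$, $0<\alpha<1$ and $\delta,K>0$. There is $\beta_0$ such that for each $\beta\ge\beta_0$ there is $c_0$ with the following property. In the Gaussian model, and in the sparse model with $c\ge c_0$, whp over the disorder,*
$$\mathbb P_\pi\Big(\tfrac1N\,\sigma(t)\cdot\sigma(0)\ge1-2C_0\varepsilon^2\ \text{ and }\ u(\sigma(t))<\delta\ \text{ for all }0\le t\le e^{KN}\Big)\ge1-e^{-KN}.$$

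The Edwards–Anderson parameter is therefore at least $1-2C_0\varepsilon^2$. The law of $J$ is invariant under $J_{ij}\mapsto s_iJ_{ij}s_j$ for any signs $s_i$. Hence the disorder average of $\pi$ is uniform, and the magnetization tends to zero in probability.

**Theorem 2 (many traps).** *Let $0<\varepsilon<\varepsilon_0$, $0<\alpha\le1$ and $K>0$. There are $s_1>0$ and $\beta_0$ such that for each $\beta\ge\beta_0$ there is $c_0$ with the following property. In the Gaussian model, and in the sparse model with $c\ge c_0$, whp there are at least $e^{\varepsilon N/(20\Lambda)}$ disjoint balls $B(z,s_1)$ such that the process started at $z$ stays in its ball until time $e^{KN}$ with probability at least $1-e^{-KN}$.*

**Theorem 3 (no freezing at finite times).** *For $0<\varepsilon<\varepsilon_0$ there are $\theta>0$ and $c_1$ with the following property. Consider the sparse model with $c\ge c_1$, any $\beta$, any $0<\alpha\le1$, and $\sigma(0)$ uniform and independent of the disorder. Then $u(\sigma(t))\ge\theta/3$ whp for every fixed $t$.*

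Taking $\delta<\theta/3$ in Theorem 1 shows that the limits $N\to\infty$ and $t\to\infty$ do not commute.

## 3. Reduction to Gaussian bonds

### 3.1. Universality

Fix a constant $Q_0$. Call a function of $J$ *elementary* if it has the form
$$\sum_i\phi_i\big(h_i(y^1),\dots,h_i(y^n)\big),\qquad n\le Q_0,$$
where the $y^a$ are fixed configurations and the $\phi_i$ are $Q_0$-Lipschitz. Call it *admissible* if it is built from elementary functions in at most $Q_0$ layers, each taking a maximum, a minimum or a $\log\sum\exp$ of at most $Q_0^N$ terms.

**Lemma 4.** *Given $Q_0$ and $\eta>0$, the following holds for sufficiently large $c$. For any admissible $F$, in both models $F(J)$ is whp within $\eta N$ of its Gaussian expectation. In the Gaussian model no condition on $c$ is needed.*

The proof, a Lindeberg argument as in [13, 15, 16], is in Appendix A. An inequality for an admissible function therefore passes from the Gaussian model to the sparse model, with an arbitrarily small loss per site.

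### 3.2. Two estimates for Gaussian bonds

Write $\tilde m_i(x)=m_i(x)/\sqrt{w_i}$. In the Gaussian model this equals $x_i(Mx)_i$.

**Lemma 5.** *Whp $\|M\|\le C$, and the following holds for all $\gamma>0$ and $s\in(0,1]$ with $Cs\log(e/s)<\gamma^2$. If $d(x,y)\le s$, then*
$$\#\{i:|(Mx-My)_i|\ge\gamma\}\le C\gamma^{-2}s^2\log(e/s)\,N.$$

*Proof.* For unit vectors $v,v'$, the Gaussian variable $v\cdot Mv'$ has variance at most $C/N$. A union bound over supports and $1/4$-nets shows that whp, for all $k$, every $k\times k$ submatrix has squared norm at most $C(k/N)\log(eN/k)$.

Take $k=Nd(x,y)$. For every set $T$ with $|T|\le k$ we obtain
$$\sum_{i\in T}(Mx-My)_i^2\le Ck\,s\log(e/s).$$
The hypothesis on $\gamma$ rules out $k$ sites with a change of at least $\gamma$. We may therefore take $T$ to be the set of all such sites. ∎

The next lemma says that random flips spread the margins. Call $y$ *$(\psi,g)$-rich* if each of the intervals $[-2g,-g]$ and $[g,2g]$ contains at least $\psi gN$ of the numbers $\tilde m_i(y)$.

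**Lemma 6.** *For each $\nu\in(0,1]$ there is $\psi=\psi(\nu,\Lambda)\in(0,1)$ such that whp $M$ has the following properties.*

*(a) For every $x$ and all disjoint sets $T,\Omega$ of size at least $\nu N$, there is $S\subset\Omega$ such that at least $\psi\nu N$ spins of $T$ are unstable in $x^S$.*

*(b) Fix $g\in(0,1/2]$. If $y$ has independent coordinates with $\sum_j\operatorname{Var}y_j\ge\nu N$, then $y$ is $(\psi,g)$-rich with probability $1-o(1)$, uniformly in its law.*

*Proof.* Whp $\|M\|\le C$, all entries of $M$ have modulus at most $N^{-1/3}$, and every row has at most $\nu N/2$ entries of modulus below $\nu/(4\sqrt N)$. Fix such an $M$, and let $y$ be as in (b).

Each $(My)_i$ has variance between $\nu^3/32$ and $C$. Its mean has modulus at most $C/\sqrt\nu$, except at $\nu N/4$ sites. It is independent of $y_i$. By the Berry–Esseen theorem there is $\psi>0$ such that, at every non-exceptional site,
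$$\mathbb P(\tilde m_i(y)\in I)\ge4\psi|I|-o(1)\qquad\text{for all intervals }I\subset[-1,1].\tag{2}$$

For (a), let $y$ be uniform on $\Omega$ and equal to $x$ elsewhere. Sum (2) over $T$ with $I=[-1,-1/2]$, and choose an outcome at least as good as the mean.

For (b), let $\phi\in[0,1]$ be smooth, supported in one of the two intervals, and equal to one on its middle half. By (2), $Y=\sum_i\phi(\tilde m_i(y))$ has mean at least $(3\psi g/2-o(1))N$. Flipping $y_j$ changes $Y$ by at most
$$1+2\Big|\sum_i\phi'(\tilde m_i(y))\,y_iM_{ij}\Big|+2\|\phi''\|_\infty\sum_iM_{ij}^2 .$$
The squares of these bounds sum to $O(N)$, since $\|M\|\le C$. The Efron–Stein inequality gives $\operatorname{Var}Y=O(N)$, which proves (b). ∎

## 4. Stable states

### 4.1. Number and geometry

**Proposition 7.** *Let $0<\varepsilon<\varepsilon_0$ and $\rho=C_0\varepsilon^2$. There are positive constants $\gamma$, $C_1$, $s_*$ and $\theta<\rho$, depending only on $\varepsilon$ and $\Lambda$, such that the following holds for every $\eta>0$. In the Gaussian model, and in the sparse model with $c$ large enough, whp:*

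*(a) At least $e^{\varepsilon N/(10\Lambda)}$ states $z$ satisfy $m_i(z)\ge2\gamma$ at all but $\eta N$ sites.*

*(b) If $d(x,y)=s\le s_*$, then $|h_i(x)-h_i(y)|<\gamma$ at all but $(C_1s^2\log(e/s)+\eta)N$ sites.*

*(c) If $u(x)<\theta$ and $u(y)<\theta$, then $d(x,y)\notin[\rho,2\rho]$.*

Parts (a) and (c) are moment calculations, given in Appendix B. For (b), take a Lipschitz $\phi$ with $\mathbf 1_{|a|\ge\gamma}\le\phi(a)\le\mathbf 1_{|a|\ge\gamma/2}$. For suitable $C_1$ and $s_*$, Lemma 5 shows that the admissible function
$$\max_{x,y:\ s=d(x,y)\le s_*}\Big[\sum_i\phi\big(h_i(x)-h_i(y)\big)-C_1s^2\log(e/s)N\Big]$$
is whp at most zero in the Gaussian model. Lemma 4 then gives (b).

### 4.2. Lifetimes

Let $H$ denote the binary entropy. Put
$$V(s)=-\frac{\alpha}{16C_1}\log\log\frac es,\qquad V'(s)=\frac{\alpha}{16C_1\,s\log(e/s)}.$$
The function $V$ is increasing and concave on $(0,1]$, and $V(s)\to-\infty$ as $s\to0$. Fix $s_1\le\min\{s_*,1/8\}$ so small that $V'(s_1)\ge1$ and $H(2s_1)\le\varepsilon/(20\Lambda)$. Let $a=V(s_1)-V(s_1/2)>0$.

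**Lemma 8.** *For every $D>0$ there are $\beta_0$ and $\eta_0>0$ with the following property. Suppose that $\beta\ge\beta_0$, that Proposition 7(b) holds with $\eta\le\eta_0$, and that $z$ is as in Proposition 7(a). Then the exit time $\tau$ from $B(z,s_1)$ satisfies*
$$\mathbb P_x(\tau\le t)\le e^{-aN}+te^{(1-D)N}\quad\text{for }x\in B(z,s_1/2),\qquad \mathbb P_z(\tau\le t)\le(1+t)e^{(1-D)N}.$$

*Proof.* Choose $s_0<s_1/2$ with $V(s_1)-V(s_0)\ge D$. On $[0,s_0]$ replace $V$ by its tangent at $s_0$, which preserves concavity. Set
$$\Psi(x)=\exp\{N[V(d(x,z))-V(s_0)]\}.$$

Let $s=d(x,z)\le s_1$ and $\lambda=V'(s)\ge1$. Call $i$ good if $z_ih_i(x)\ge\gamma$. At most $\zeta N$ sites are bad, where $\zeta=C_1s^2\log(e/s)+2\eta$. A good site with $x_i\ne z_i$ flips with probability at least $\alpha/2$. A good site with $x_i=z_i$ flips with probability at most $e^{-2\beta\gamma}$. We also have $1-\frac\alpha2(1-e^{-\lambda})\le e^{-\alpha/4}$. Concavity of $V$ and independence of the flips therefore give
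$$\frac1N\log\frac{P\Psi(x)}{\Psi(x)}\le(\lambda+1)\zeta-\frac{\alpha s}{4}+e^{\lambda-2\beta\gamma}.\tag{3}$$

By the choice of $V$, we have $(\lambda+1)C_1s^2\log(e/s)\le\alpha\max\{s,s_0\}/8$. Choose $\beta_0$ and $\eta_0$ so that
$$4V'(s_0)\eta_0+e^{V'(s_0)-2\beta_0\gamma}\le\alpha s_0/8.$$
The right-hand side of (3) is then at most $0$ for $s\ge s_0$. For $s<s_0$ it is at most $1$, and there $\Psi\le1$. Hence $P\Psi\le\Psi+e^N$ throughout the ball, so
$$\mathbb E_x\Psi(\sigma(t\wedge\tau))\le\Psi(x)+te^N.$$
Outside the ball, $\Psi\ge e^{N[V(s_1)-V(s_0)]}$. Markov's inequality gives both bounds. ∎

*Proof of Theorem 2.* A ball of radius $2s_1$ contains at most $e^{NH(2s_1)}$ states. From the states in Proposition 7(a) we can therefore select $e^{\varepsilon N/(20\Lambda)}$ with mutual distances above $2s_1$. Apply Lemma 8 with $D=2K+2$. ∎

## 5. Steering the dynamics by free moves

The aim of this section is the following statement. Its essential feature is that $L$ does not depend on $\eta$.

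**Proposition 9.** *For $\delta,r\in(0,1)$ there is $L=L(\delta,r,\Lambda)$ such that the following holds for $\varepsilon\le1/2$ and every $\eta>0$. In the Gaussian model, and in the sparse model with $c$ large enough, whp: for all states $x,z$ and all sets $S$ with $|S|\ge\delta N$, there are $S'\subset S$ and a path of $L$ moves from $x^{S'}$ to $B(z,r)$ with total cost at most $\eta N$.*

The maximum over $(x,z,S)$ of the minimal cost over $S'$ and paths is an admissible function. By Lemma 4, it suffices to construct free paths of bounded length in the Gaussian model. Shorter paths can be padded with empty moves. We work in the Gaussian model for the rest of the section.

### 5.1. An oscillator near every rich state

For small $g>0$ put
$$\ell=\log(1/g),\qquad f=g^2\ell^{-2/3},\qquad\kappa=g^2\ell^{-7/6}.$$

**Lemma 10.** *Fix $\psi\in(0,1)$ and then a sufficiently small $g$. Whp, every $(\psi,g)$-rich state $y$ admits disjoint sets $U_1,U_2$ of size $\lceil fN\rceil$ with the following properties.*

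*(a) Every $i\in U_1$ has $\tilde m_i(y)\le-g$.*

*(b) In each move of the cycle*
$$y\to y^{U_1}\to y^{U_1\cup U_2}\to y^{U_2}\to y,\tag{4}$$
*all but $Cg^2\ell^{-4/3}N$ of the spins to be flipped have $\tilde m_i\le-g/2$ before the move.*

The proof is in Appendix C. The two sets are chosen so that $U_2$ tends to follow $U_1$, while $U_1$ tends to oppose $U_2$. This is where the construction uses asymmetry.

### 5.2. Local steering

**Lemma 11.** *Fix $\psi\in(0,1)$ and then a sufficiently small $g$. There is $L_0=L_0(g,\Lambda)$ such that whp, for every $(\psi,g)$-rich $y$, each $x\in B(y,\kappa)$ can be moved into $B(y,\kappa/2)$ by at most $L_0$ free moves.*

*Proof.* Take the cycle (4). By Lemma 5, changing at most $3\kappa N$ spins changes at most $C\kappa\ell^{-1/6}N$ coordinates of $Mx$ by $g/2$ or more. The number of exceptions in Lemma 10(b) is also at most $C\kappa\ell^{-1/6}N$. Choose $g$ so small that both numbers are at most $\kappa N/16$, and that $f\ge4\kappa$.

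Let $y'$ be one of the four states of (4), and let $U$ be the set that (4) flips next. Suppose the current state $x$ is within $3\kappa$ of $y'$. An *oscillator move* flips the spins of $U$ that agree with $y'$ and are unstable in $x$. This move is free. Afterwards, a spin of $U$ differs from the next state of (4) only if it agreed with $y'$ but was not unstable in $x$. Such a spin belongs to one of the two exceptional sets above. The move therefore leaves at most $\kappa N/8$ errors in $U$, however many there were before.

We proceed in rounds. Let $T$ be the set of sites outside $U_1\cup U_2$ where the current state differs from $y$. At the start of each round, $|T|\le\kappa N$ and there are at most $\kappa N$ errors in $U_1\cup U_2$. A round has two stages.

1. If $|T|<\kappa N/4$, skip this stage. Otherwise choose $\Omega\subset U_1$ with $\kappa N/4\le|\Omega|\le\kappa N$, consisting of unstable spins. This is possible by Lemma 10(a), the bound on field changes, and $f\ge4\kappa$. By Lemma 6(a) with $\nu=\kappa/4$, flipping a suitable subset of $\Omega$ leaves at least $\delta_0N$ spins of $T$ unstable, where $\delta_0=\delta_0(g,\Lambda)>0$. Flip this subset, and then flip the unstable spins of $T$. Both moves are free.

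2. Make four oscillator moves.

After stage 1 the distance to $y$ is at most $3\kappa$. The first oscillator move leaves at most $\kappa N/8$ errors in $U_1$, and the second does the same for $U_2$. The distance to the corresponding state of (4) thus remains at most $3\kappa$, and the round ends with at most $\kappa N/4$ errors in $U_1\cup U_2$.

The set $T$ never grows, and it loses at least $\delta_0N$ sites whenever stage 1 is performed. After $\lceil1/\delta_0\rceil$ rounds, $|T|<\kappa N/4$ and the state lies in $B(y,\kappa/2)$. ∎

### 5.3. Global steering

*Proof of Proposition 9.* Take $\psi$ from Lemma 6 with $\nu=\min\{\delta,r\}$. Choose $g$ small enough for Lemma 11 and such that $\kappa\le r/2$. Let $n=\lceil4/\kappa\rceil$.

Let $\mu^0$ equal $0$ on $S$ and $x$ elsewhere, and set
$$\mu^k=(1-k/n)\,\mu^0+(k/n)(1-r)\,z,\qquad0\le k\le n.$$
With independent uniform variables $\vartheta_i\in[-1,1]$, define $y^k_i=\operatorname{sgn}(\mu^k_i-\vartheta_i)$. Then $y^0=x^{S'}$ for some $S'\subset S$. By concavity of $1-\mu^2$, we have $\sum_i\operatorname{Var}y^k_i\ge\nu N$ for every $k$.

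By Lemma 6(b) and the law of large numbers, with probability $1-o(1)$, uniformly in $(x,z,S)$, every $y^k$ is rich and
$$d(y^k,y^{k+1})\le2/n\le\kappa/2,\qquad d(y^n,z)\le3r/4.$$
Fix such a sequence. Since $B(y^k,\kappa/2)\subset B(y^{k+1},\kappa)$, we can apply Lemma 11 successively. This gives a free path of at most $nL_0$ moves from $y^0$ to $B(y^n,\kappa/2)\subset B(z,r)$. ∎

## 6. The two orders of limits

### 6.1. The stationary state

*Proof of Theorem 1.* We may assume $\delta\le\theta$. Take $L$ from Proposition 9 with $r=s_1/2$, and put
$$K_1=2K+\log\frac2\alpha+1,\qquad K_2=K_1+\log\frac2{1-\alpha}+L\log\frac1b+1,\qquad D=K_1+K_2+3.$$
None of these constants depends on $\beta$. Take $\beta_0$ and $\eta_0$ from Lemma 8. Given $\beta\ge\beta_0$, let $\eta=\min\{\eta_0,1/(2\beta)\}$, and choose $c_0$ so that Propositions 7 and 9 apply. Fix a disorder for which their conclusions hold, and a state $z$ as in Proposition 7(a).

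Call a move *large* if it flips at least $\delta N$ spins. Let $\mathcal A$ be the set of states from which the next move is large with probability at least $e^{-K_1N}$. Each unstable spin flips with probability at least $\alpha/2$, so $\mathcal A$ contains every $x$ with $u(x)\ge\delta$.

*Entering a trap.* For $x\in\mathcal A$ there is a set $S$ with $|S|\ge\delta N$ and $P(x,x^S)\ge2^{-N}e^{-K_1N}$. Each spin stays unchanged with probability at least $1-\alpha$. Hence $P(x,x^{S'})\ge(1-\alpha)^NP(x,x^S)$ for every $S'\subset S$. Proposition 9 and (1) now give
$$P^{L+1}\big(x,B(z,s_1/2)\big)\ge e^{-K_2N}\qquad(x\in\mathcal A).\tag{5}$$

*The stationary weight of $\mathcal A$.* Let $B=B(z,s_1)$ and $t_*=\lfloor e^{(D-2)N}\rfloor$. Consider the events
$$E_n=\{\sigma(n)\notin B,\ \ \sigma(n+L+j)\in B\text{ for }1\le j\le t_*\}.$$
By (5) and Lemma 8, for large $N$,
$$\mathbb P_\pi(E_0)\ge\tfrac12\,\pi(\mathcal A\setminus B)\,e^{-K_2N}.$$
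If $E_n$ and $E_{n'}$ both occur with $0\le n<n'<t_*$, then $n'\le n+L$. So at most $L+1$ of $E_0,\dots,E_{t_*-1}$ occur, and stationarity gives $\mathbb P_\pi(E_0)\le(L+1)/t_*$.

The state $-z$ has the same margins as $z$, so the same bounds apply to $-B$. The balls $B$ and $-B$ are disjoint, and hence every state of $\mathcal A$ lies outside one of them. Therefore
$$\pi(\mathcal A)\le4(L+1)e^{K_2N}/t_*\le e^{-K_1N}.$$

*Freezing.* A given move of the stationary process is large with probability at most $\pi(\mathcal A)+e^{-K_1N}$. By a union bound, with probability at least $1-e^{-KN}$ the process avoids $\mathcal A$ and makes no large move up to time $e^{KN}$.

On this event $u(\sigma(t))<\delta\le\theta$ throughout. By Proposition 7(c), the distance $d(\sigma(0),\sigma(t))$ never lies in $[\rho,2\rho]$. It starts at zero and changes by less than $\delta<\rho$ at each step, so it stays below $\rho=C_0\varepsilon^2$. ∎

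### 6.2. Finite times

We use the overlap-gap argument from the theory of stable algorithms [17].

*Proof of Theorem 3.* Take $\theta$ and $c_1$ from Proposition 7. Generate the dynamics from independent site data $\omega_i$, consisting of the initial spin, the update times, and uniform thresholds $\vartheta_i(t)\in[-1,1]$. An update sets the spin to $\operatorname{sgn}(\tanh\beta h_i-\vartheta_i(t))$. To *reflect* $\omega_i$ is to negate its initial spin and thresholds. This preserves its law, and reflecting every site negates the trajectory.

The spin and margin of a site at time $t$ depend on the data of at most $\Delta=(\Lambda c+1)^{t+1}$ sites. Whp all out-degrees are at most $\log N$, so each such dependence set meets only $o(N)$ others. Fix a graph with this property for which Proposition 7(c) holds. All site averages below then have variance $o(1)$.

Suppose that $\mathbb E\,u(\sigma(t))\le\theta/2$. Give the sites independent uniform labels in $\{1,\dots,n\}$, where $n=\lceil2\Delta/\rho\rceil$. Let $x^k$ be the state at time $t$ when the sites with labels at most $k$ are reflected. Whp, for all $k$,
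$$u(x^k)<\theta,\qquad d(x^k,x^{k+1})\le\Delta/n+o(1)<\rho.$$
Since $x^n=-x^0$, some $d(x^0,x^k)$ lies in $[\rho,2\rho]$, contradicting Proposition 7(c). Thus $\mathbb E\,u(\sigma(t))>\theta/2$, and the variance bound completes the proof. ∎

## 7. Discussion

Under the hypotheses of Theorem 1, the large sparse system has two different long-time behaviours. From a random start it keeps a positive density of unstable spins at all finite times, which is the regime described by generating functional analysis. Its stationary state is frozen. The theorem is thus compatible with the decay of correlations seen in simulations, and shows that this decay need not reflect the stationary state.

Both parts of the interaction are used. Reciprocity makes the traps exponentially numerous. Asymmetry supplies the oscillators that make them accessible at a cost independent of temperature.

The proof gives an extremely large $\beta_0$, so it does not locate the transition. It also leaves three cases open:

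- **Fully parallel updates.** At $\alpha=1$ unstable spins can no longer be held fixed at bounded cost, and (1) becomes vacuous.
- **Continuous time.** Lemma 8 would have to account for rapid bursts of flips.
- **Reciprocity $\varepsilon\ge\varepsilon_0$.** Our moment calculations require $\varepsilon$ to be small.

## References

[1] J. A. Hertz, G. Grinstein and S. A. Solla, *AIP Conf. Proc.* **151**, 212 (1986).

[2] G. Parisi, *J. Phys. A* **19**, L675 (1986).

[3] M. Fruchart and V. Vitelli, Nonreciprocal many-body physics, arXiv:2602.11111.

[4] A. Crisanti and H. Sompolinsky, *Phys. Rev. A* **36**, 4922 (1987).

[5] A. Crisanti and H. Sompolinsky, *Phys. Rev. A* **37**, 4865 (1988).

[6] H. Gutfreund, J. D. Reger and A. P. Young, *J. Phys. A* **21**, 2775 (1988).

[7] L. F. Cugliandolo, J. Kurchan, P. Le Doussal and L. Peliti, *Phys. Rev. Lett.* **78**, 350 (1997).

[8] G. Iori and E. Marinari, *J. Phys. A* **30**, 4489 (1997).

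[9] A. Auffinger and R. Biswas, Langevin dynamics of non-reciprocally coupled spherical spin glasses, arXiv:2610.38230.

[10] J. P. L. Hatchett, B. Wemmenhove, I. Pérez Castillo, T. Nikoletopoulos, N. S. Skantzos and A. C. C. Coolen, *J. Phys. A* **37**, 6201 (2004).

[11] K. Mimura and A. C. C. Coolen, Parallel dynamics of disordered Ising spin systems on finitely connected directed random graphs with arbitrary degree distributions, *J. Phys. A* **42**, 415001 (2009).

[12] D. Minzer, A. Sah and M. Sawhney, On perfectly friendly bisections of random graphs, *Ann. Probab.* **52** (2024).

[13] Y. Dandi, D. Gamarnik and L. Zdeborová, Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality, preprint (2023).

[14] M. Sellke, Exponentially slow mixing of the low temperature SK model, preprint (2025).

[15] S. Chatterjee, *Ann. Probab.* **34**, 2061 (2006).

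[16] A. Dembo, A. Montanari and S. Sen, *Ann. Probab.* **45**, 1190 (2017).

[17] D. Gamarnik, *Proc. Natl. Acad. Sci. USA* **118**, e2108492118 (2021).

[18] A. M. Frieze, *Discrete Math.* **81**, 171 (1990).

[19] H. Finner, *Ann. Probab.* **20**, 1893 (1992).

## Appendix A. Derivation of universality

We prove Lemma 4. Implied constants depend only on $Q_0$, $\eta$ and $\Lambda$.

*Passing to independent links.* Consider the Poisson model with $\mathrm{Poi}(\varepsilon cN/2)$ reciprocal links, whose ends are chosen independently with probabilities $w_i/N$. In addition, site $i$ receives $\mathrm{Poi}((1-\varepsilon)k_i)$ one-way links from uniform sources. The pairs $(J_{ij},J_{ji})$ are then independent and centred, with the same covariances as in the Gaussian model.

Given the numbers of slots of each type, the Poisson model is constructed exactly as the sparse model. Sample these numbers independently in the two models. Their total absolute discrepancy has mean $O(N\sqrt c)$ and variance $O(Nc)$.

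Share as many slots as possible between the models, giving shared one-way slots the same source. Match the union of the two sets of reciprocal slots uniformly, adding a dummy slot if necessary. For each model, delete the pairs not contained in its slot set and rematch its remaining slots uniformly. By symmetry both matchings are uniform. Whp the graphs differ in $O(N\sqrt c)$ links.

Give shared links the same sign and the other links independent signs. Hoeffding's inequality and a union bound over $4^N$ pairs show that whp
$$\max_{x,y}\,x\cdot(J-J')y=O(Nc^{-1/4}).$$
An admissible function changes by at most a constant times this maximum.

*Passing to Gaussian bonds.* Mollify the $\phi_i$. Replace each maximum by $q^{-1}\log\sum e^{q(\cdot)}$ for a large constant $q$, and treat minima likewise. We can do this while changing $F$ by at most $\eta N/8$ uniformly. The resulting function $\tilde F$ has bounded derivatives of orders one to three in each pair $(J_{ij},J_{ji})$.

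The third absolute moment of a pair is $O(c^{-1/2}N^{-1})$ in the Poisson model and $O(N^{-3/2})$ in the Gaussian model. Exchange the pairs one at a time. By Taylor's theorem, this changes $\mathbb E\tilde F$ by $O(Nc^{-1/2}+N^{1/2})$. In both models the Efron–Stein inequality gives $\operatorname{Var}\tilde F=O(N)$. The lemma follows. ∎

## Appendix B. Calculation of the number of stable states

We prove Proposition 7(a) and (c). In the Gaussian model, restore independent diagonal entries $G_{ii}$ and $A_{ii}$, with variances $2/N$ and $1/N$. Whp this changes all margins by $o(1)$ uniformly. Put
$$v_i=\varepsilon w_i+1-\varepsilon,\qquad Q(x,y)=\frac1N\sum_iv_ix_iy_i,\qquad e_i(x)=\sqrt{w_i/N}\,x_i.$$
Then
$$\operatorname{Cov}\big((Mx)_i,(My)_j\big)=\delta_{ij}Q(x,y)+\varepsilon\,e_i(y)e_j(x).\tag{6}$$
Let $\gamma_0=\varepsilon/(8\Lambda)$, and let $X$ count the states with $\tilde m_i\ge\gamma_0$ for all $i$. We write $\Phi$ for the standard normal distribution function.

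### B.1. The first moment

By (6), the margins of a fixed state have the law of $\xi_i+\sqrt{w_i}\,t$. Here the $\xi_i$ are independent standard Gaussians, and $t$ is an independent centred Gaussian of variance $\varepsilon/N$. Define
$$\Sigma(t)=-\frac{t^2}{2\varepsilon}+\frac1N\sum_i\log\big[2\Phi(\sqrt{w_i}\,t-\gamma_0)\big],\qquad\Sigma_*=\max_t\Sigma(t).$$
Integrating over a $1/N$-neighbourhood of the maximizer gives
$$\mathbb EX\ge N^{-O(1)}e^{N\Sigma_*}.$$
Now take $t=\varepsilon/(2\sqrt\Lambda)$ and use $\log2\Phi(a)=\sqrt{2/\pi}\,a+O(a^2)$. For small $\varepsilon$ we obtain
$$\Sigma_*\ge\frac{\varepsilon}{8\Lambda}\big(3\sqrt{2/\pi}-1\big)-O(\varepsilon^2)\ge\frac{\varepsilon}{8\Lambda}.$$

### B.2. Nearly orthogonal pairs

We show that for a small $q_0=q_0(\Lambda)$, the pairs with $|Q|\le q_0$ contribute at most $N^{O(1)}e^{2N\Sigma_*}$ to $\mathbb EX^2$.

Add to $(Mx,My)$ the vector $\sqrt{\varepsilon/2}\,\xi\,(e(y),-e(x))$, with $\xi$ an independent standard Gaussian. This increases the covariance by a rank-one matrix of norm $\varepsilon$. For small $q_0$ and $\varepsilon$ the original covariance is at least $I/4$, so the original density is at most twice the new one.

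By (6), the new margins have the law of
$$\xi_i+\sqrt{w_i}(t_1+\tau_it_3),\qquad\xi_i'+\sqrt{w_i}(t_2+\tau_it_3),\qquad\tau_i=x_iy_i.$$
Here the $(\xi_i,\xi_i')$ are independent standard Gaussian pairs with correlation $\tau_iQ$. The independent vector $t$ has density proportional to
$$\exp\{-N(t_1^2+t_2^2+2t_3^2)/(2\varepsilon)\}.$$
The region $|t|>3\sqrt\varepsilon$ has probability $O(e^{-4N})$, and is negligible even after summing over all pairs.

Given $t$, let $p_i(\tau_i)$ be the probability that both margins at $i$ are at least $\gamma_0$. Round $Q$ to a grid of mesh $1/N$, which changes $\prod_ip_i$ by a bounded factor. For each grid value, insert the factor
$$\exp\Big\{\lambda\sum_i(v_i\tau_i-Q)\Big\},\qquad\lambda=(1-2/\pi)Q.$$
It is bounded below on the pairs concerned. Summing over all $x$ and $\tau$ then gives the upper bound $C\prod_iZ_i$, where
$$Z_i(Q,t_3)=2\sum_{\tau=\pm1}p_i(\tau)\,e^{\lambda(v_i\tau-Q)}.$$
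We have
$$Z_i(0,0)=4\,\Phi(\sqrt{w_i}t_1-\gamma_0)\,\Phi(\sqrt{w_i}t_2-\gamma_0).$$
The substitution $\tau\mapsto-\tau$ shows that $Z_i(-Q,-t_3)=Z_i(Q,t_3)$, so its gradient in $(Q,t_3)$ vanishes at $(0,0)$. When $\varepsilon=\gamma_0=0$ and $t=0$,
$$\log Z_i=\log\Big(\cosh\lambda+\frac2\pi\arcsin Q\,\sinh\lambda\Big)-\lambda Q=-\frac12\Big(1-\frac2\pi\Big)^2Q^2+O(Q^4).$$
Note that $(1-2/\pi)^2>1/10$. By smoothness and Taylor's theorem, for small $q_0$ and $\varepsilon$ we therefore have, uniformly in $i$,
$$\log\frac{Z_i(Q,t_3)}{Z_i(0,0)}\le-\frac{Q^2}{20}+C|Qt_3|+Ct_3^2\le C't_3^2.$$
The total exponent per site is at most
$$\Sigma(t_1)+\Sigma(t_2)+(C'-1/\varepsilon)t_3^2\le2\Sigma_*.$$
Integrating over $t$ and summing over the grid proves the claim.

### B.3. The remaining pairs

We have $|Q-(1-2d(x,y))|\le2\varepsilon$, and margins are invariant under $y\mapsto-y$. For small $\varepsilon$ it therefore remains to treat distances $s=d(x,y)\le1/2-q_0/4$.

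For $s>0$, let $\mathbb P_0$ be the Gaussian law of $(Mx,My)$ obtained by dropping the second term of (6). The dropped matrix has rank at most four. To bound it, take test vectors $a,a'$, and put $R=ax^{\mathsf T}+a'y^{\mathsf T}$ and $W=\operatorname{diag}(w_i)$. The dropped quadratic form is $\varepsilon N^{-1}\operatorname{tr}[(RW^{1/2})^2]$, of modulus at most $\varepsilon\Lambda N^{-1}\|R\|_{\rm HS}^2$. The retained form is at least $(1-\varepsilon)N^{-1}\|R\|_{\rm HS}^2$.

After standardizing under $\mathbb P_0$, the true law thus differs in at most four variances, each by at most $2\Lambda\varepsilon$. A Gaussian integral shows that its density has bounded norm in $L^{1/(4\Lambda\varepsilon)}(\mathbb P_0)$. By Hölder's inequality, for every event $E$,
$$\mathbb P(E)\le C\,\mathbb P_0(E)^{1-4\Lambda\varepsilon}.\tag{7}$$

Under $\mathbb P_0$ the sites are independent. The two fields at a site have opposite signs with probability
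$$\varphi=\pi^{-1}\arccos Q\ge\frac2\pi\arcsin\sqrt{(1-\varepsilon)s}.$$
Both margins are nonnegative with probability $(1-\varphi)/2$ if $x_i=y_i$, and with probability $\varphi/2$ otherwise. So all margins are nonnegative with $\mathbb P_0$-probability
$$\exp\{-N[\log2+H(s)+\mathrm{KL}(s\|\varphi)]\},$$
where $\mathrm{KL}$ is the binary relative entropy.

Now $(2/\pi)\arcsin\sqrt s>s$ on $(0,1/2)$, and this function is asymptotic to $(2/\pi)\sqrt s$ at zero. Hence $\mathrm{KL}(s\|\varphi)\ge a_0\sqrt s$ in our range, for some $a_0=a_0(q_0)>0$ and all small $\varepsilon$.

There are at most $e^{N(\log2+H(s))}$ pairs at distance $s$. By (7), the expected number of them with all margins nonnegative is at most
$$C\exp\{N(6\Lambda\varepsilon-a_0\sqrt s/2)\}\le Ce^{-\varepsilon N}\qquad(\rho\le s\le1/2-q_0/4),\tag{8}$$
provided $\rho=C_0\varepsilon^2$ with $C_0=4(6\Lambda+1)^2/a_0^2$.

Pairs with $s<\rho$ contribute at most $e^{NH(\rho)}\mathbb EX$ to $\mathbb EX^2$, and $H(\rho)<\Sigma_*/2$ for small $\varepsilon$. Altogether,
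$$\mathbb EX^2\le N^{O(1)}(\mathbb EX)^2.\tag{9}$$

### B.4. Conclusion

For (a), we combine the second moment with concentration, following Frieze [18]. Consider the admissible function
$$F=\log\sum_x\exp\Big\{-\frac{2}{\eta\gamma_0}\sum_i\max\{\gamma_0-\tilde m_i(x),0\}\Big\}\ \ge\ \log X.$$
By (9) and the Paley–Zygmund inequality, $F\ge N\Sigma_*-o(N)$ with probability at least $N^{-O(1)}$. The function $F$ is $O(\sqrt N)$-Lipschitz in the underlying standard Gaussians. Gaussian concentration therefore gives $F\ge N\Sigma_*-o(N)$ whp.

Removing the diagonal changes $F$ by $o(N)$. By Lemma 4, whp $F\ge\varepsilon N/(9\Lambda)$ in both models. The states with more than $\eta N$ values $\tilde m_i$ below $\gamma_0/2$ contribute at most $(2/e)^N$ to $e^F$. Every other state contributes at most one. This proves (a), with $\gamma=\gamma_0/(4\sqrt\Lambda)$.

For (c), take $\varepsilon_0$ small enough that (8) covers $s\in[\rho,2\rho]$. In this range $\varphi$ is bounded away from $0$ and $1$. Lower the threshold for the margins from $0$ to $-2\theta$, and allow $3\theta N$ exceptional sites. This changes the exponent per site in (8) by a quantity that tends to zero with $\theta$.

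For small $\theta<\rho$, it follows that whp every pair at such a distance has at least $3\theta N$ sites where $\tilde m_i(x)\le-\theta$ or $\tilde m_i(y)\le-\theta$, also after removal of the diagonal. Take a Lipschitz $\phi$ with $\mathbf 1_{m\le-\theta}\le\phi(m)\le\mathbf 1_{m<0}$. Lemma 4 shows that whp, in both models,
$$\min_{d(x,y)\in[\rho,2\rho]}\sum_i\big[\phi(\tilde m_i(x))+\phi(\tilde m_i(y))\big]\ge2\theta N.$$
Hence $u(x)+u(y)\ge2\theta$ for all such pairs, which is (c). ∎

## Appendix C. Construction of the oscillator

We prove Lemma 10. Let $n=\lceil fN\rceil$ and $n_0=\lceil\psi gN\rceil$. Given $y$, $U_1$ and $U_2$, put
$$a_i=2y_i\sum_{j\in U_1}M_{ij}y_j,\qquad b_i=2y_i\sum_{j\in U_2}M_{ij}y_j.$$
We claim that whp, for every $y$ and all disjoint sets $P_1,P_2$ of size $n_0$, there are $U_1\subset P_1$ and $U_2\subset P_2$ of size $n$ such that
$$a_i+b_i\le-3g\quad(i\in U_1),\qquad a_j\ge3g,\quad b_j\le g/2\quad(j\in U_2),\tag{10}$$
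with at most $Cg^2\ell^{-4/3}N$ exceptions.

The claim implies the lemma. For a rich $y$, choose $P_1$ with margins $\tilde m_i(y)\in[-2g,-g]$ and $P_2$ with margins in $[g,2g]$. The margins of the spins flipped in the four moves of (4) are, respectively,
$$\tilde m_i(y),\qquad\tilde m_j(y)-a_j,\qquad-\tilde m_i(y)+a_i+b_i,\qquad-\tilde m_j(y)+b_j.$$
Wherever (10) holds, all four are at most $-g/2$.

*One attempt.* Fix $P_1$, $P_2$ and the signs of $y$ on them. By gauge invariance we may take these signs to be $+1$. Choose $U_2\subset P_2$ of size $n$. For $i\in P_1$ define
$$r_i=\sum_{j\in U_2}A_{ij},\qquad r_i'=\sum_{j\in U_2}A_{ji}.$$
These are independent centred Gaussians of variance $n/N$. Call $i$ *eligible* if $r_i\le-4g$ and $r_i'\ge4g$. This has probability at least $2/q$, for an integer $q\le\exp(C\ell^{2/3})$. For small $g$ we have $qn\le n_0$.

Fix $V\subset P_1$ of size $qn$. With probability at least $1-e^{-n/4}$, the set $V$ contains $n$ eligible sites. Let $U_1$ consist of the first $n$.

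Condition on all $r_i,r_i'$ with $i\in V$. The $4n$ variables in (10) are then jointly Gaussian. Since $8\sqrt{1-\varepsilon}>5$, their conditional means satisfy
$$\mathbb Ea_i=0,\qquad\mathbb Eb_i=2\sqrt{1-\varepsilon}\,r_i\le-5g\qquad(i\in U_1),$$
$$\mathbb Ea_j=\frac{2\sqrt{1-\varepsilon}}{n}\sum_{i\in U_1}r_i'\ge5g,\qquad\mathbb Eb_j=0\qquad(j\in U_2).$$
Conditioning on linear statistics only reduces a Gaussian covariance, so their covariance matrix has norm at most $Cn/N$. With probability at least $1-e^{-n}$, the squared deviations from these means sum to at most $Cn^2/N$. In that case at most
$$Cn^2/(Ng^2)\le C'g^2\ell^{-4/3}N$$
deviations exceed $g/2$, and (10) holds at all other sites. The attempt $(V,U_2)$ thus fails with probability at most $e^{-n/5}$ for large $N$.

*All attempts.* We use Finner's inequality [19] in the following form. Suppose $R$ events are each determined by a subset of a family of independent variables, and each variable occurs in at most $k$ of the subsets, where $k\ge1$. Then the probability of their intersection is at most the product of their probabilities, each raised to the power $1/k$.

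Apply this to the failures of all $R$ attempts $(V,U_2)$. An attempt depends only on the independent triples $(G_{ij},A_{ij},A_{ji})$ with $i<j$ in $V\cup U_2$. Each triple occurs in at most $R(qn/n_0)^2$ attempts. For small $g$, the probability that all attempts fail is therefore at most
$$\exp\Big\{-\frac{n_0^2}{5q^2n}\Big\}\le e^{-\sqrt g\,N},$$
because $n_0^2/n=(1+o(1))\psi^2\ell^{2/3}N$ and $q\le\exp(C\ell^{2/3})$.

There are at most $e^{Cg\ell N}$ choices of $P_1$, $P_2$ and the signs on them. Since $g\ell=o(\sqrt g)$ as $g\to0$, a union bound proves the claim. ∎
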